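# Worst-case sparsity of random quadratic optimization problems over a weighted simplex

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Peng and Zhang showed that a quadratic form with i.i.d. uniform or exponential coefficients attains its minimum over the standard simplex at a point whose number of nonzero elements is bounded in probability. We determine how much of this sparsity survives when the constraint $e^Tx=1$ is replaced by $b^Tx=1$ for a deterministic vector $b>0$. The entries may be uniform on $[0,1]$, exponential, or drawn from a class of nonincreasing densities on $(0,\infty)$ that contains both. We construct weights for which the global solution has $(1-o(1))\log_2\log_2 n$ nonzero elements with high probability, so no dimension-free bound exists. We also prove that this is asymptotically the worst case: for every $b$, the probability of having at least $\log_2\log_2(1+\min\{n,\kappa\})+x$ nonzero elements is $O(2^{-x})$, where $\kappa$ is the ratio of the largest weight to the smallest.

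**Keywords** Quadratic optimization · Sparse solutions · Random matrices · Greedy algorithms · Probability analysis

**Mathematics Subject Classification** 90C20 · 90C26 · 60B20

## 1 Introduction

This paper studies the problem

$$\min\ x^TQx\qquad \text{s.t.}\quad b^Tx=1,\quad x\ge 0, \tag{1}$$

where $Q\in\Re^{n\times n}$ is a random symmetric matrix and $b\in\Re^n$ is a fixed vector of positive weights. For the all-ones vector $b=e$, this is the standard quadratic optimization problem (StQP) [2]. General weights express a budget constraint with unequal prices. By rescaling the variables, one can also read (1) as an StQP whose entries $Q_{ij}/(b_ib_j)$ have different scales. We write $K$ for the number of nonzero elements of the global solution.

Our starting point is the work of Chen, Peng and Zhang [6]. For $b=e$ and i.i.d. entries with a concave distribution function, they proved that $P(K\ge k)$ decays exponentially in $k$, up to a term that vanishes as $n\to\infty$. They proposed looking for more general problem structures with sparse solutions. Chen and Peng [5] sharpened the bounds, treated normal entries and discussed some further classes of quadratic programs. For the StQP, Chen and Pittel [7] showed that $K=O(\sqrt n)$ with high probability under every continuous distribution, and that $K$ is bounded or polylogarithmic under tail conditions. More recently, Chen found the asymptotics of $P(K>1)$ for the Gaussian orthogonal ensemble [4] and gave conditions for exactness of the doubly nonnegative relaxation [3]. Supports of local solutions were studied by Kingman [8] and Pittel [10].

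The dimension-free bounds in [6,7] compare a row average with the smallest diagonal entry, a step that relies on equal weights. The $O(\sqrt n)$ argument of [7] uses only second-order conditions and carries over to (1) for positive entries. We know of no better earlier bound for uniform or exponential entries that holds for all $b$, and of no earlier example in which $K$ grows.

We show that unequal weights do make the support grow, and we find the worst-case rate together with its leading constant. Suppose that the entries are i.i.d. and satisfy Assumption 2.1, which covers the uniform distribution on $[0,1]$ and the exponential distribution. Theorem 4.5 gives, for every large $n$, weights such that

$$P\big(K\ge \log_2\log_2 n-C(\ln\ln\ln n)^3\big)\ge 1-\frac{C}{\ln\ln n}. \tag{2}$$

Thus the theorem of [6] does not extend to a single general linear constraint. Conversely, Theorem 3.3 shows that, for all $n$, all $b>0$ and all $x\ge0$,

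$$P\big(K\ge \log_2\log_2(1+\min\{n,\kappa\})+x\big)\le C2^{-x}, \tag{3}$$

where $\kappa=\max_i b_i/\min_i b_i$. For $\kappa=1$ this recovers the exponential decay of [6] for these distributions.

The double logarithm has a simple source. After the most profitable coordinate has been fixed, at most about the square root of the previously useful coordinates remain useful. We prove this for a greedy process. A change of variables on the diagonal of $Q$ then transfers information about that process to the global solution, and it serves for both (2) and (3).

Section 2 analyzes the greedy process. Section 3 compares it with the global solution and proves (3). Section 4 constructs the weights in (2), and Sect. 5 contains some closing remarks.

Regarding notation, $Q_S$ is the principal submatrix indexed by $S$, $u_+=\max\{u,0\}$, and $N=\min\{n,\kappa\}$. The constants $C,C_0,C_1,t_0$ and those implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

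## 2 Probability results for a greedy process

We make the following assumption throughout.

**Assumption 2.1** The entries $Q_{ij}$, $i\le j$, are i.i.d. with distribution function $F$ and a nonincreasing density $f$ on $(0,\infty)$, and $1-F(x)\le f(x)\le 1$ for $x>0$.

Multiplying $Q$ by a positive constant does not change the solution. Our results therefore cover every nonincreasing density on $(0,\infty)$ with a nondecreasing hazard rate. If $\xi$ has distribution $F$, then for $x,y\ge0$ and $0\le\varepsilon\le1$,

$$F(x)\le x,\qquad P(\xi>x+y)\le e^{-y}P(\xi>x),\qquad P\big((1-\varepsilon)x\le\xi<x\big)\le\varepsilon. \tag{4}$$

The last inequality follows from the concavity of $F$.

Given *damping factors* $\rho_1,\rho_2,\ldots\ge1$, the *greedy process* starts from the residuals $r_{j,1}=b_j$. At step $s$, the set $\mathcal C_s$ of *candidates* consists of the indices not yet chosen with $r_{j,s}>0$. The process stops if this set is empty. Otherwise it chooses as *pivot* $i_s$ the candidate with the largest *score* $r_{j,s}^2/Q_{jj}$, and sets

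$$\gamma_s=\frac{r_{i_s,s}^2}{Q_{i_si_s}},\qquad y_s=\frac{r_{i_s,s}}{\rho_sQ_{i_si_s}},\qquad r_{j,s+1}=r_{j,s}-Q_{ji_s}y_s. \tag{5}$$

We call $\gamma_s$ the *gain*. Ties occur only on a Lebesgue null set. The candidate sets shrink, and the score of a candidate decreases with $s$.

Put $\theta_{j,0}=0$ and $\theta_{j,s}=\max_{u\le s}(r_{j,u})_+^2/\gamma_u$. Let $\mathcal F_s$ record the pivots $i_1,\dots,i_s$, their diagonal entries, and the rows of $i_1,\dots,i_{s-1}$. The only restrictions that this history places on the other entries are $Q_{jj}>\theta_{j,s}$ for the unchosen $j$. Hence, given $\mathcal F_s$, the unrecorded entries are independent. The off-diagonal ones have distribution $F$, and $Q_{jj}$ has distribution $F$ conditioned to exceed $\theta_{j,s}$. This remains true after the row of $i_s$ is revealed.

Let $A_s=\sum_{j\in\mathcal C_s}\theta_{j,s}$. Since $Q_{i_si_s}=r_{i_s,s}^2/\gamma_s\le A_s$, we have

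$$\sum_{j\in\mathcal C_s}r_{j,s}^2\le A_s\gamma_s,\qquad \frac1{y_s}\le\rho_s\sqrt{A_s/\gamma_s}. \tag{6}$$

In this section and the next we use damping factors determined by three integers $h\ge1$, $t\ge t_0$ and $0\le m\le\lceil\log_2t\rceil+1$, where $t_0$ is sufficiently large. Set

$$p=h+m,\quad t_s=t+(h-s)_+,\quad \delta_s=e^{-t_s},\quad \delta=e^{-t},\quad a_s=(m+3)t_s,$$

$$\rho_s=\begin{cases}1+\delta_s,&s<h,\\ t^{\,p-s+1},&h\le s\le p,\\ 1,&s>p.\end{cases} \tag{7}$$

Then $\rho_s\le e^t$, $3(m+3)\le t$ and $\prod_s\rho_s\le 2t^{(m+1)(m+2)/2}$.

A run is *separated* if it has at least $p$ steps and $\gamma_{s+1}\le\delta_s^6\gamma_s$ for all $s<h$. It has a *near miss* if some $j\in\mathcal C_{h+1}$ satisfies

$$r_{j,h}^2/Q_{jj}\ge\delta^2\gamma_h\qquad\text{and}\qquad r_{j,h+1}\le\delta^3r_{j,h}.$$

**Lemma 2.2** *Outside an event of probability at most $t^2e^{-t}$, a separated run has no near miss and satisfies $A_s\le a_s$ for all $s\le p$.*

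*Proof* Let $\Delta_{j,s}=\theta_{j,s}-\theta_{j,s-1}$ and define

$$X_s=\sum_{j\in\mathcal C_s}\Delta_{j,s},\qquad Y_s=\sum_{j\in\mathcal C_{s+1}}\Delta_{j,s}\,\mathbf 1\{r_{j,s+1}\le\delta_sr_{j,s}\}.$$

Both are zero if step $s$ does not occur. Condition on everything revealed before step $s$. Then $X_s=\chi(1/\gamma_s)$, where

$$\chi(v)=\sum_{j\in\mathcal C_s}(vr_{j,s}^2-\theta_{j,s-1})_+.$$

Given $x>0$, choose $v$ with $\chi(v)=x$. If $X_s>x$, then $Q_{jj}>vr_{j,s}^2$ for all $j\in\mathcal C_s$. By (4) this has conditional probability at most $e^{-\chi(v)}$. Thus $P(X_s>x)\le e^{-x}$. Conditioning on $\mathcal F_s$ and using the last inequality of (4) gives $E Y_s\le\delta_sEX_s\le\delta_s$. Consequently, except with probability at most $(m+3)\delta$,

$$X_s\le t_s\quad(s\le p),\qquad \sum_{u<h}Y_u\le1. \tag{8}$$

Consider a separated run, and let $u<s\le h$ and $j\in\mathcal C_s$. If $\Delta_{j,u}>0$, then $\theta_{j,u}=r_{j,u}^2/\gamma_u$. If also $r_{j,u+1}>\delta_ur_{j,u}$, then $\theta_{j,u+1}\ge\delta_u^{-4}\theta_{j,u}\ge3\theta_{j,u}$. In all cases, therefore,

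$$\Delta_{j,u}\le\tfrac12\Delta_{j,u+1}+\Delta_{j,u}\mathbf 1\{r_{j,u+1}\le\delta_ur_{j,u}\}.$$

Summing over $u<s$ and $j\in\mathcal C_s$ yields $A_s-X_s\le\frac12A_s+\sum_{u<s}Y_u$. Under (8) we obtain $A_s\le2t_s+2\le3t_s$ for $s\le h$. Since $A_{s+1}\le A_s+X_{s+1}$, it follows that $A_s\le a_s$ for all $s\le p$.

Finally, condition on $\mathcal F_h$. For each candidate $j\ne i_h$,

$$P(Q_{jj}\le\delta^{-2}\theta_{j,h}\mid\mathcal F_h)\le2\delta^{-2}\theta_{j,h}.$$

This follows from $F(x)\le x$ if $\theta_{j,h}\le1/2$, and is trivial otherwise. Independently, $0<r_{j,h+1}\le\delta^3r_{j,h}$ has probability at most $\delta^3$. A near miss thus has conditional probability at most $2\delta A_h$. The total exceptional probability is at most $(m+3)\delta+2a_h\delta\le t^2\delta$. □

The next theorem is the main estimate of this section.

**Theorem 2.3** *Let $m=\lceil\log_2t\rceil+1$. Let $\mathcal G$ be the event that the run is separated, that $Q_J$ is positive definite for some $J\subseteq\mathcal C_{p+1}$ with $|J|\ge t/2$, and that at least one of the following holds:*

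(i) $2^{h-1}\ge\ln N$;

(ii) $\gamma_{h+1}\ge\delta^8\gamma_h$;

(iii) *the run has a near miss.*

*Then $P(\mathcal G)\le2t^2e^{-t}$.*

*Proof* If $Z$ is a sum of independent $[0,1]$-valued variables and $EZ\le\mu$, then $Ee^Z\le e^{2\mu}$, so

$$P(Z>2\mu+x)\le e^{-x}. \tag{9}$$

Write $n_s=|\mathcal C_s|$ and $\mu_s=\sum_{j\in\mathcal C_s}r_{j,s}/y_s$. Given $\mathcal F_s$, the candidates other than $i_s$ survive step $s$ independently, with probabilities at most $r_{j,s}/y_s$. By (9), except with probability at most $(m+2)\delta$,

$$n_{s+1}\le2\mu_s+t_s\qquad(s\le p). \tag{10}$$

We also apply (9), given $\mathcal F_h$, to the variables $r_{j,h}\mathbf 1\{j\in\mathcal C_{h+1}\}/\sqrt{A_h\gamma_h}$. By (6), they lie in $[0,1]$ and have total mean at most $\rho_hA_h$. Except with probability at most $\delta$, we get

$$\sum_{j\in\mathcal C_{h+1}}r_{j,h+1}\le(2\rho_hA_h+t)\sqrt{A_h\gamma_h}. \tag{11}$$

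Discard these exceptional events and that of Lemma 2.2. On the rest of $\mathcal G$, either (i) or (ii) holds, and $A_s\le a_s$ for $s\le p$.

By (6) and the Cauchy–Schwarz inequality, $\mu_s\le\rho_sA_s\sqrt{n_s}$. Moreover, $b_j\le\kappa b_j^2/b_{i_1}$ and $b_{i_1}y_1=\gamma_1/\rho_1$ give $\mu_1\le\kappa\rho_1A_1$. Hence

$$n_2\le3\rho_1a_1N,\qquad n_{s+1}\le3\rho_sa_s\sqrt{n_s}\quad(s\le p). \tag{12}$$

In case (i), we iterate (12) and use $3\rho_sa_s\le e^{2t_s}$ to obtain

$$\ln n_{h+1}\le2^{1-h}\ln N+\sum_{s=1}^h2^{s-h}\cdot2t_s\le4t+5.$$

In case (ii), inequalities (6) and (11) give

$$\mu_{h+1}\le3\rho_h\rho_{h+1}a_h^2\sqrt{\gamma_h/\gamma_{h+1}}\le t^4e^{6t}.$$

In both cases $n_{h+2}\le e^{7t}$. We now apply (12) for $s=h+2,\dots,p$, where $3\rho_sa_s\le t^{p-s+3}$. Since $2^{m-1}\ge t$ and $\sum_{i\ge0}2^{-i}(i+3)=8$, we find $n_{p+1}\le e^7t^8\le t^9$.

It remains to rule out a large positive definite submatrix. Condition on $\mathcal F_p$ and the row of $i_p$, and suppose that $A_p\le a_p$ and $n_{p+1}\le t^9$. Put $q=\lfloor t/8\rfloor$ and fix $J\subseteq\mathcal C_{p+1}$ with $|J|=4q$. The excesses $Q_{jj}-\theta_{j,p}$ are independent and stochastically dominated by standard exponentials. Since $a_p=O(t\ln t)$,

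$$P\big(\operatorname{Tr}Q_J\ge2qt^{1/4}\big)\le2^{4q}\exp(a_p/2-qt^{1/4})=e^{-\Omega(t^{5/4})}.$$

If the trace is smaller, select $2q$ indices of $J$ whose diagonal entries are at most $t^{1/4}$, and reveal their off-diagonal entries row by row. Suppose the leading $i\times i$ block $G$ is positive definite. To keep this property, the next row $v$ must satisfy $v^TG^{-1}v\le t^{1/4}$. Hadamard's inequality gives $\det G\le t^{i/4}$, and the unit ball of $\Re^i$ has volume at most $(2\pi e/i)^{i/2}$. The admissible ellipsoid therefore has volume at most

$$(2\pi e\sqrt t/i)^{i/2}\le e^{-i}\qquad(q\le i<2q).$$

Since $f\le1$, positive definiteness has probability at most $e^{-q^2}$. There are at most $t^{36q}$ sets $J$, so the union bound is at most $\delta$ for large $t$. Altogether, $P(\mathcal G)\le(t^2+m+4)\delta\le2t^2\delta$. □

## 3 Sparseness of the global solution for arbitrary weights

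We begin with the optimality conditions. For $x$ feasible in (1), the maximum of $2\alpha-\alpha^2x^TQx$ over $\alpha\ge0$ is $1/x^TQx$. The solutions of (1) are therefore positive multiples of those of

$$\max_{z\ge0}\ \Psi(z)=2b^Tz-z^TQz. \tag{13}$$

Almost surely, all $Q_S$ are nonsingular and the numbers $b_S^TQ_S^{-1}b_S$ are distinct, because they are distinct rational functions of $Q$ (compare [3, Sect. 4]). We restrict attention to such matrices. A maximizer with support $S$ satisfies $z_S=Q_S^{-1}b_S$ and has value $b_S^TQ_S^{-1}b_S$, so the maximizer $z$ is unique.

We order its support $S$ as $i_1,\dots,i_K$, reusing the notation of Sect. 2 because the two sequences will be identified below. Given $i_1,\dots,i_{s-1}$, put

$$S_s=S\setminus\{i_1,\dots,i_{s-1}\},\qquad r_{j,s}=b_j-\sum_{u<s}Q_{ji_u}z_{i_u}.$$

Let $i_s$ be the smallest index that maximizes $r_{j,s}z_j$ over $S_s$, and let $g_s$ be this maximum. Let $z^{(s)}$ agree with $z$ on $S_s$ and vanish elsewhere, and put $\tau_s=(z^{(s)})^TQz^{(s)}$. In particular, $\tau_{K+1}=0$.

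**Proposition 3.1** *The following statements hold.*

(I) *$Q_S$ is positive definite, and $Qz\ge b$ with equality on $S$.*

(II) *For $s\le K+1$, the vector $z^{(s)}$ is the unique maximizer of $2\sum_jr_{j,s}v_j-v^TQv$ over all $v\ge0$ that vanish at $i_1,\dots,i_{s-1}$. The maximum is $\tau_s$. In particular, $(r_{j,s})_+^2/Q_{jj}\le\tau_s$ for $j\notin\{i_1,\dots,i_{s-1}\}$.*

(III) *For $s\le K$ and $j\in S_s$, we have $r_{j,s}\ge Q_{jj}z_j>0$. Moreover,*

$$\max\Big\{\frac{\tau_s}{K-s+1},\ \tau_s-\sqrt{\tau_s\tau_{s+1}}\Big\}\le g_s\le\tau_s.$$

*Proof* Part (I) consists of the first- and second-order conditions for (13). It implies that $r_{j,s}=(Qz^{(s)})_j$ on $S_s$, and hence that $\tau_s=\sum_{j\in S_s}r_{j,s}z_j$.

The objective in (II) equals $\Psi(z-z^{(s)}+v)-\Psi(z-z^{(s)})$, which proves the claims about its maximizer and maximum. Taking $v$ with one nonzero element gives the inequality in (II).

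For (III), note that $\tau_s$ is a sum of $K-s+1$ positive terms, of which $g_s$ is the largest. Also, $\tau_s-g_s=(z^{(s+1)})^TQz^{(s)}\le\sqrt{\tau_s\tau_{s+1}}$, since $Q_S$ is positive definite. □

Given an integer $T>K$, we call a position $s<K$ *clean* if

$$\tau_{s+1}\le e^{-7(T-s)}\tau_s\qquad\text{and}\qquad r_{j,s}^2/Q_{jj}\le e^{-(T-s)}\tau_s\quad\text{for all }j\in S_{s+1}. \tag{14}$$

The next proposition lowers some diagonal entries so that the greedy process reproduces the first $p$ coordinates of $z$ exactly. Its cost in probability does not depend on $n$, $b$ or $h$. Using the solution itself as a variable of integration is in the spirit of the Kac–Rice formula [1].

**Proposition 3.2** *Let $h,t,m$ and the damping factors be as in (7), and let $T=h+t$. Let $\mathcal E$ be the set of matrices for which $p\le K<T$ and positions $1,\dots,h-1$ are clean. There is a map $\Phi$ on $\mathcal E$ that changes only the diagonal entries at $i_1,\dots,i_p$ and has the following properties.*

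(I) *For every Borel set $\mathcal G$ of matrices,*

$$P(Q\in\mathcal E,\ \Phi(Q)\in\mathcal G)\le2t^{(m+1)(m+2)/2}P(Q\in\mathcal G).$$

(II) *Almost surely on $\mathcal E$, the greedy run on $\Phi(Q)$ is separated, its first pivots are $i_1,\dots,i_p$, and its residuals at unchosen indices are the numbers $r_{j,s}$, $s\le p+1$.*

(III) *If, in addition, $m\ge1$ and position $h$ is not clean, then this run has a near miss or satisfies $\gamma_{h+1}\ge\delta^8\gamma_h$.*

*Proof* Proposition 3.1(III) gives $g_s\ge(1-\delta_s^3)\tau_s$ for $s<h$, and $g_s\ge\tau_s/t$ for $h\le s\le p$. Therefore

$$\tau_s\le\rho_sg_s\le\rho_s\tau_s\qquad(s\le p). \tag{15}$$

Define $\Phi$ by replacing $d_s=Q_{i_si_s}$, for $s\le p$, with

$$d_s'=\frac{r_{i_s,s}}{\rho_sz_{i_s}}=\frac{r_{i_s,s}^2}{\rho_sg_s}.$$

By Proposition 3.1 and (15),

$$d_s/\rho_s\le d_s'\le d_s. \tag{16}$$

We first show by induction that $i_1,\dots,i_p$ is a greedy sequence for $\Phi(Q)$ under some way of breaking ties. Suppose the residuals agree at step $s$. The score of $i_s$ is then $\rho_sg_s\ge\tau_s$. A candidate outside $\{i_1,\dots,i_p\}$ has score at most $\tau_s$.

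Consider a later index $i_u$, $s<u\le p$. By (16), its score has increased by a factor of at most $\rho_u$. If $s<h$, its new score is at most $\rho_u\delta_s\tau_s\le\tau_s$, by (14). If $s\ge h$, it is at most $\rho_u\tau_s\le t\rho_ug_s\le\rho_sg_s$. Thus $i_s$ has the largest score. Now (5) gives $y_s=z_{i_s}$, which completes the induction. We have also shown that

$$\tau_s\le\gamma_s\le\rho_s\tau_s\qquad(s\le p). \tag{17}$$

To prove (I), fix an ordered tuple $H$ of $p$ indices, and let $\mathcal E_H$ be the part of $\mathcal E$ on which $(i_1,\dots,i_p)=H$. Fix all entries other than $d=(d_1,\dots,d_p)$. On the resulting section of $\mathcal E_H$, consider the maps $d\mapsto z_H\mapsto d'$.

Both maps are injective. By Proposition 3.1(II), $z_H$ determines the remaining coordinates of $z$ through a problem that does not involve $d$. The equations $(Qz)_i=b_i$, $i\in H$, then determine $d$. Likewise, $d'$ determines $z_H$ recursively, because $r_{i_s,s}$ depends only on $z_{i_1},\dots,z_{i_{s-1}}$.

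Partition the section according to the support $S$. On each part, the first map is the restriction of a smooth map, given by $z_S=Q_S^{-1}b_S$. Its derivative is $-(Q_S^{-1})_H\operatorname{diag}(z_H)$. The inverse of $(Q_S^{-1})_H$ is a positive definite Schur complement whose diagonal entries are at most $d_1,\dots,d_p$. By Hadamard's inequality, the absolute Jacobian is at least $\prod_sz_{i_s}/d_s$. The second map is triangular, with absolute Jacobian $\prod_sd_s'/z_{i_s}$. By (16), the composition has absolute Jacobian at least $\prod_s\rho_s^{-1}$. Also $f(d_s')\ge f(d_s)$.

Let $\mathcal G_H$ be the set of matrices for which $H$ is a possible initial greedy sequence. Changing variables and integrating over the other entries gives

$$P(Q\in\mathcal E_H,\ \Phi(Q)\in\mathcal G)\le\Big(\prod_s\rho_s\Big)P(Q\in\mathcal G\cap\mathcal G_H).$$

The sets $\mathcal G_H$ are disjoint up to null sets, so summing over $H$ proves (I).

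By (I), the run on $\Phi(Q)$ almost surely meets no ties. For $s<h$, (14) and (17) give $\gamma_{s+1}\le\rho_{s+1}\delta_s^7\tau_s\le\delta_s^6\gamma_s$. This proves (II).

For (III), suppose first that $\tau_{h+1}>\delta^7\tau_h$. Then $\gamma_{h+1}\ge\delta^7\gamma_h/\rho_h\ge\delta^8\gamma_h$. Otherwise some $j\in S_{h+1}$ has $r_{j,h}^2/Q_{jj}>\delta\tau_h\ge\delta^2\gamma_h$, and

$$0<r_{j,h+1}^2/Q_{jj}\le\tau_{h+1}\le\delta^7\tau_h<\delta^6r_{j,h}^2/Q_{jj}.$$

Since $\Phi$ does not increase $Q_{jj}$, the index $j$ produces a near miss. □

We can now prove the upper bound.

**Theorem 3.3** *Under Assumption 2.1, for all $n\ge1$, $b>0$ and $x\ge0$,*

$$P\big(K\ge\log_2\log_2(1+\min\{n,\kappa\})+x\big)\le C2^{-x}.$$

*Proof* Let $L=1+\lceil\log_2\log_2(1+N)\rceil$, so that $2^{L-1}\ge\ln N$. Fix $k\ge L+t_0$ and take $T=k+1$. On the event $K=k$, let $h$ be the first position below $L$ that is not clean, or $h=L$ if there is none.

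For each value of $h$, put $t=k+1-h$ and $m=\lceil\log_2t\rceil+1$. Then $|S_{p+1}|=t-1-m\ge t/2$. In the run on $\Phi(Q)$, every index of $S_{p+1}$ belongs to $\mathcal C_{p+1}$, and the corresponding submatrix is unchanged and positive definite. By Proposition 3.2, $\Phi(Q)$ almost surely lies in the event $\mathcal G$ of Theorem 2.3. This value of $h$ therefore contributes at most

$$4t^{2+(m+1)(m+2)/2}e^{-t}\le2^{-t}$$

to $P(K=k)$, provided $t_0$ is large. Summing over $h\le L$ gives $P(K=k)\le2^{L-k}$. We sum over $k$ and enlarge $C$ to cover bounded $x$. □

## 4 Weights that force a large support

We now construct weights on which the greedy process makes many steps with rapidly decreasing gains. Fix a sufficiently large integer $k$, and set $R=k^6$ and $D=16k$.

The weights are first chosen at random. A *population* is a finite list of classes $c$, each with a *scale* $w_c>0$ and a *mean* $\nu_c>0$. Class $c$ contains a Poisson number of indices with mean $\nu_c$. Each of them has weight $w_cU$, where $U$ is a standard exponential variable. All these variables are independent, and the matrix $Q$ is generated independently.

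We use two facts. First, $F(x)\le x$ and $EU^2=2$ give

$$E\,\#\{j:b_j^2/Q_{jj}\ge x\}\le\frac2x\sum_c\nu_cw_c^2. \tag{18}$$

Second, suppose that each $b_j$ is replaced by $b_j-y\xi_j$, where $y>0$ is fixed and the $\xi_j$ are new independent variables with distribution $F$. By Poisson thinning and the memoryless property, the indices with positive weights again form a population. Its scales are unchanged, and its means are $\nu_c\varphi(y/w_c)$, where

$$\varphi(u)=Ee^{-u\xi},\qquad \frac1{1+u}\le\varphi(u)\le\frac1u. \tag{19}$$

These bounds follow from (4) and $f\le1$.

**Definition 4.1** Let $0\le\ell\le k$ and $R\le W\le B$. A population is an *$(\ell,B,W)$-cascade* if it has the following properties.

(a) Its scales lie in $[e^{-B},1]$, and $\sum_c\nu_cw_c\le e^B$. In particular, $\sum_c\nu_c\le e^{2B}$.

(b) Replace its means by $\lambda\eta_c\nu_c$, for any $\lambda,\eta_c$ with $|\ln\lambda|\le W$ and $(k+\ell)/(2k)\le\eta_c\le1$, and fix any damping factors in $[1,R]$. Then, with probability at least $1-C_0\ell/R$, the greedy process makes at least $\ell$ steps and

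$$\gamma_s\ge e^{-3B}\quad(s\le\ell),\qquad \gamma_{s+1}\le e^{-D}\gamma_s\quad(s<\ell).$$

Here $C_0$ is chosen so that $C_0/R$ bounds the sum of the error probabilities in each of the next two proofs. The empty population is a $(0,R,R)$-cascade.

To add a step, we need a new first pivot that leaves behind no candidate of comparable weight. Our first construction achieves this by spreading the possible pivots thinly over many scales. It roughly doubles $B$, but it uses up some of the tolerance $W$.

**Lemma 4.2** *If there is an $(\ell,B,W)$-cascade with $\ell<k$ and $W\ge R^7$, then there is an $(\ell+1,\,2B+3W,\,W/R^6)$-cascade.*

*Proof* Put $V=W/R^6$, $\varepsilon=R^{-5}$, $I=\lceil3W/R\rceil$ and $\alpha=e^{-B-3W}$. The new population has two parts:

- *leading classes* $i=0,\dots,I$, with scales $v_i=e^{-i}$ and means $\varepsilon e^{\varepsilon i-V}$;
- a *copy* of the given cascade, with scales $\alpha w_c$ and means $\nu_c/(\alpha w_c)$.

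All scales are at least $e^{-2B-3W}$, and the sum in (a) is at most $1+e^{2B}$. Thus (a) holds.

Perturb the means as in (b), with $|\ln\lambda|\le V$. Leading class $i$ then has mean between $\varepsilon x_i/2$ and $\varepsilon x_i$, where $x_i=\lambda e^{\varepsilon i-V}$. We have $x_0\le1$ and $x_I\ge R$. Let $i^*$ be the first index with $x_{i^*}\ge R$. Then $x_{i^*}\le2R$, and $x_i-x_{i-1}\le\varepsilon x_i$ gives $\sum_{i\le i^*}\varepsilon x_i\ge R-1$. So, except with probability $e^{-(R-1)/2}$, the first nonempty leading class $i$ satisfies $i\le i^*$.

Regard the leading classes as consecutive time intervals of a Poisson process, and let $u$ be its first point. With probability $1-O(1/R)$, both $b_u/v_i$ and $Q_{uu}$ lie in $[1/R,R]$. In that case $\gamma=b_u^2/Q_{uu}$ and $y=b_u/(\rho_1Q_{uu})$ satisfy

$$\gamma\ge v_i^2/R^3\ge e^{-W/2},\qquad e^{-W/2}\le v_i/R^3\le y\le R^2.$$

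Condition on the data of $u$. The other leading indices form a Poisson process whose intensity is at most that of the classes $i'\ge i$, and

$$\sum_{i'\ge i}\varepsilon x_{i'}v_{i'}/v_i\le4\varepsilon R.$$

By (18), the expected number of them with score at least $\gamma$ is at most $8\varepsilon R^4=8/R$. By (19), the expected number that would survive a pivot on $u$ is at most $4/R$. The expected number of indices in the copy with score at least $e^{-D}\gamma$ is at most

$$2\lambda\alpha e^{B+D+W/2}\le1/R.$$

Hence, with probability $1-O(1/R)$, the first pivot is $u$, only indices of the copy survive, and all later gains are at most $e^{-D}\gamma$.

We do not condition on this last event. Given only the data of $u$, (19) shows that the indices of the copy that survive a pivot on $u$ form a population with scales $\alpha w_c$ and means $(\lambda/y)\eta_c'\nu_c$. Here

$$|\ln(\lambda/y)|\le V+W/2\le W,\qquad \eta_c\ge\eta_c'\ge\frac{\eta_c}{1+\alpha/y}\ge\eta_c-\frac1{2k}.$$

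Multiplying all weights by $\alpha$ preserves the pivots and multiplies the gains by $\alpha^2$. Property (b) of the given cascade therefore supplies $\ell$ further steps, with the required ratios and with gains at least $\alpha^2e^{-3B}\ge e^{-3(2B+3W)}$. A union bound completes the proof. □

The second construction restores the tolerance by giving every possible pivot class its own copy of the cascade. It increases $B$ by a larger factor, but we will rarely need it.

**Lemma 4.3** *If there is an $(\ell,B,W)$-cascade with $\ell<k$, then there is an $(\ell+1,\,9R^4B,\,B)$-cascade.*

*Proof* Put $M=R^4$, $v_i=e^{-8Bi}$ and $\alpha_i=v_ie^{-2B}$. The new population has blocks $i=1,\dots,M$. Block $i$ consists of

- a leading class with scale $v_i$ and mean $v_i^{-2}$;
- a copy of the given cascade, with scales $\alpha_iw_c$ and means $\nu_c/(\alpha_iw_cv_i)$.

Writing $\nu,w$ for the new means and scales, we have

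$$\sum_{\text{block }i}\nu w\le\frac{2e^{2B}}{v_i},\qquad \sum_{\text{copy }i}\nu w^2\le e^{-B},\qquad \sum_{\text{block }i}\nu w^3\le2v_i. \tag{20}$$

All scales are at least $e^{-8MB-3B}$, so (a) holds with $9MB$ in place of $B$.

Perturb the means as in (b), with $|\ln\lambda|\le B$, and put $x=\lambda M/R\ge v_1^2$. By (4), $F(u)\ge u/2$ for $u\le1$. Considering only indices with $U\ge1$, we see that the expected number of leading indices with score at least $x$ is at least $M\lambda/(4ex)=R/(4e)$. Together with (18), this shows that the best leading score $\gamma$ lies in $[\lambda M/R,\lambda MR]$ with probability $1-O(1/R)$. The expected number of leading indices with score at least $x$ and $U\notin[1/R,R]$ is at most

$$R\,E\big[U^2\mathbf 1\{U\notin[1/R,R]\}\big]=O(R^{-2}).$$

Let $u$ be the best leading index, let $i$ be its class, and put $y=\gamma/(\rho_1b_u)$. With probability $1-O(1/R)$, the preceding bounds hold and give

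$$\lambda':=\frac{\lambda}{yv_i}=\frac{\lambda\rho_1}{\gamma}\cdot\frac{b_u}{v_i}\in[R^{-6},R^{-1}]. \tag{21}$$

Condition on the data of $u$. This only restricts the intensity of the other leading indices, and it does not affect the copies. We apply (18)–(21), noting that $\lambda/y\le v_i/R$.

1. The expected number of indices in the copies with initial score at least $e^{-D}\gamma$ is at most $2Re^{D-B}\le1/R$.

2. After a pivot on $u$, the expected number of survivors in leading class $i$ and in the blocks $i'<i$ is at most
$$\frac{v_i}R\Big(\frac1{v_i}+\sum_{i'<i}\frac{2e^{2B}}{v_{i'}}\Big)\le\frac2R.$$

3. The expected number of survivors in the blocks $i'>i$ whose new score is at least $v_i^2e^{-8B}$ is at most
$$\frac{2e^{8B}}{v_i^2}\cdot\frac{v_i}R\sum_{i'>i}2v_{i'}\le\frac8R.$$

With probability $1-O(1/R)$, none of these indices exists. In particular, $u$ is then the first pivot.

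As before, given only the data of $u$, the survivors of copy $i$ form a population with scales $\alpha_iw_c$ and means $\lambda'\eta_c'\nu_c$. We have $|\ln\lambda'|\le6\ln R\le W$. Since $\alpha_i/y=\alpha_iv_i\lambda'/\lambda\le e^{-17B}$, we also have $\eta_c-1/(2k)\le\eta_c'\le\eta_c$.

With probability at least $1-C_0\ell/R$, the greedy process on this population alone makes $\ell$ steps with the required ratios and with gains at least $\alpha_i^2e^{-3B}=v_i^2e^{-7B}$. All other surviving indices have smaller scores, and scores only decrease. The full process therefore makes the same $\ell$ steps. All its first $\ell+1$ gains are at least $e^{-27MB}$, and item 1 gives $\gamma_2\le e^{-D}\gamma_1$ when $\ell\ge1$. A union bound proves (b). □

**Proposition 4.4** *There is a $(k,B,W)$-cascade with $\log_2B\le k+C_1(\ln k)^3$.*

*Proof* Start from the empty cascade. Until $\ell=k$, apply Lemma 4.2 whenever $W\ge R^7$, and Lemma 4.3 otherwise. The quantity $B+2W$ is multiplied by at most $2$ in the first case and by at most $11R^4$ in the second. Also, $B\ge2^\ell R$ throughout.

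Put $\Lambda=6\log_2R$. If Lemma 4.3 is applied at depth $\ell$, the new tolerance is at least $2^\ell R$. This permits at least $\lfloor\ell/\Lambda\rfloor$ consecutive applications of Lemma 4.2. The next application of Lemma 4.3, if there is one, occurs at depth at least

$$\ell+1+\lfloor\ell/\Lambda\rfloor\ge(1+1/\Lambda)\ell.$$

So that lemma is used $O(\Lambda\ln k)=O((\ln k)^2)$ times, and $B\le3R\cdot2^k(11R^4)^{O((\ln k)^2)}$. □

It remains to pass from the greedy process to the global solution.

**Theorem 4.5** *Under Assumption 2.1, for every sufficiently large $n$ there is a deterministic vector $b>0$ in $\Re^n$, depending only on $n$ and $F$ and with $\kappa\le n^5$, such that*

$$P\big(K\ge\log_2\log_2n-C(\ln\ln\ln n)^3\big)\ge1-\frac C{\ln\ln n}.$$

*Proof* We can choose $k=\log_2\log_2n-O((\ln\ln\ln n)^3)$ so that the cascade of Proposition 4.4 has $e^{2B}\le\sqrt n$. Call a greedy run *successful* if it makes at least $k$ steps and $\gamma_{s+1}\le e^{-16k}\gamma_s$ for all $s<k$.

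Fix a nonempty realization of the weights, take $T=2k$ in (14), and suppose that $K<k$. If all positions below $K$ are clean, set $h=K$ and $m=0$. Otherwise let $h$ be the first position that is not clean, and set $m=1$. In either case $t=2k-h$ lies between $k$ and $2k$, and the damping factors (7) are at most $4k^2\le R$. Proposition 3.2 applies with a factor of at most $16k^3$.

If $m=0$, the run on $\Phi(Q)$ stops after $K<k$ steps, because $r_{j,K+1}\le0$ by Proposition 3.1(I). If $m=1$, the run is separated and either has a near miss or satisfies $\gamma_{h+1}\ge e^{-8t}\gamma_h>e^{-16k}\gamma_h$. In every case, the run is unsuccessful or is a separated run with a near miss.

We apply Proposition 3.2(I) and Lemma 2.2, sum over the at most $2k$ pairs $(h,m)$, and average over the weights. By Definition 4.1(b), the probability that the population is nonempty and $K<k$ is at most

$$32k^4\big(C_0k/R+4k^2e^{-k}\big)=O(1/k).$$

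The population is empty with probability at most $C_0k/R$, and it has more than $n$ indices with probability at most $n^{-1/2}$. Hence some realization $\tilde b$, with between $1$ and $n$ coordinates, satisfies $P(K<k)=O(1/k)$.

Scale $\tilde b$ so that its largest element is $1$. Obtain $b\in\Re^n$ by raising all elements below $n^{-5}$ to $n^{-5}$ and appending further elements equal to $n^{-5}$. With probability $1-O(1/n)$, all entries of $Q$ lie in $[n^{-3},n]$. On this event, for either weight vector, Proposition 3.1(I) gives $1\le n\,e^Tz$, and every index in the support has weight at least $n^{-3}e^Tz\ge n^{-4}$. Neither solution uses a modified or appended index, so the two solutions have the same support. Thus $P(K<k)=O(1/k)$ for $b$ as well. □

Combining Theorems 3.3 and 4.5 gives the worst-case expected support size.

**Corollary 4.6** *Under Assumption 2.1, as $n\to\infty$,*

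$$\log_2\log_2n-O\big((\ln\ln\ln n)^3\big)\le\sup_{b>0}EK\le\log_2\log_2n+O(1).$$

The dependence on $\kappa$ in Theorem 3.3 is also sharp to first order. Given a large bound $\kappa_0$, Theorem 4.5 with $n=\lfloor\kappa_0^{1/5}\rfloor$ yields weights with $\kappa\le\kappa_0$ and $K\ge(1-o(1))\log_2\log_2\kappa_0$ with high probability.

## 5 Conclusions

For entries satisfying Assumption 2.1, the dimension-free sparsity of random StQPs persists when the weights have a bounded ratio, but it fails for arbitrary weights. In the worst case the global solution has $(1+o(1))\log_2\log_2n$ nonzero elements.

Several questions remain. First, our bounds differ by an additive term of order $(\ln\ln\ln n)^3$. This term comes from the steps that restore the tolerance, and we do not know whether some unbounded loss is necessary.

Secondly, we assumed that the support of $F$ starts at zero. On the standard simplex, adding a constant to all entries leaves the solution unchanged, but on a weighted simplex it does not. Shifted and two-sided distributions therefore need a separate analysis.

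Finally, it would be interesting to find the corresponding sharp constant for uniform or exponential entries under several linear constraints, where the reduction to (13) is no longer available.
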